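# Combinatorial Extrapolation from Training Data Alone: Matrix Completion with Hidden Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under combinatorial distribution shift, a predictor is trained on three blocks of a $2\times2$ decomposition of feature pairs $(x,y)$ and tested on the fourth. For bilinear labels with gradual spectral decay, Simchowitz, Gupta and Zhang (2023) showed how to extrapolate given an oracle that samples the top-left block. We show how to extrapolate when the blocks are hidden and only training examples are available.

Our rank-$r$ predictor has test risk of the same order as the standard bound on the training risk of least squares. It needs no spectral gap, decay rate or conditioning. For eigenvalues of order $i^{-1-\gamma}$, the approximation term improves from $r^{-2\gamma}$ to $r^{-1-2\gamma}$. The covariance assumption on one of the two factors can also be weakened or dropped, and we determine the resulting minimax exponents. A variant runs in polynomial time given a least-squares solver.

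In place of the oracle, we require that the training marginals be covered by the block marginals. Without this requirement, we prove that no oracle-free learner is consistent.

## 1 Introduction

A model is often asked about a combination of features that it has only seen separately. Simchowitz, Gupta and Zhang (2023), henceforth SGZ, formalized this problem for labels satisfying $\mathbb E[z\mid x,y]=\langle f^\star(x),g^\star(y)\rangle$, with embeddings in a Hilbert space. The regression function is then an infinite matrix. Training covers its blocks $(1,1)$, $(1,2)$ and $(2,1)$, and the task is to fill in block $(2,2)$.

**Hidden blocks and matrix completion.** In a finite matrix, one can inspect the pattern of observed entries to locate the blocks. With continuous features no row is sampled twice, and the blocks may be arbitrarily complicated sets. The learner cannot tell which of its predictions are supported by data.

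SGZ address this in two ways. Their Theorem 3 covers empirical risk minimization (ERM) on the event that the fitted embeddings are well conditioned on block $(1,1)$, an event they cannot guarantee under gradual decay. Their main guarantee, Theorem 4, is unconditional but needs an oracle that samples block $(1,1)$.

**Our contributions.** We remove both requirements, provided the training marginals are covered by the block marginals. We call this condition *no stray mass*. It follows from the sufficient condition that SGZ offer for their own Assumption 2.5, and it holds in all their examples.

The table compares the guarantees under the assumptions of SGZ, with eigenvalues $\sigma_i\lesssim i^{-1-\gamma}$. Here $\mathscr M_r$ is the log-cardinality of the rank-$r$ class and $\xi\asymp(\mathscr M_r+\log 2r)/n$.

| Result | Further requirement | Test risk at rank $r$ |
|---|---|---|
| SGZ, Theorem 3 | The fit is well conditioned | $r^{6-2\gamma}+r^4\xi+r^6\xi^2/\sigma_r^2$ |
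| SGZ, Theorem 4 | Oracle for block $(1,1)$ | $r^{-2\gamma}+\epsilon^2$, from polynomially many samples |
| Theorem 3(a) below | No stray mass | $r^{-1-2\gamma}+\xi$ |

- A meta-theorem (Theorem 2) repairs any predictor with small training risk, using only further training covariates. Applied to ERM, it gives our main result, Theorem 3.
- SGZ assume bounded covariance shift for both factors. We allow unbounded shift for one factor, measured by an exponent $b\in[0,1]$. The rate becomes $\xi^{1/(2-b)}$, without knowledge of $b$. This exponent is optimal even when the blocks are known (Theorem 4).
- With stray mass, the guarantee of SGZ is unattainable without an oracle. With their oracle and bounded embeddings, a covariance assumption on one factor again suffices (Theorem 5).

### 1.1 Selecting a filter without knowing the blocks

Our main tool is deterministic. Suppose an estimate $N$ of a matrix $M$ is accurate only on certain rows and columns. We seek a *filter* $L$ that rebuilds every row from the accurate ones, so that $LN\approx M$. We are given families of row and column weights under which the error is small, but we are not told which weights are informative.

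**Theorem 1 (Filter selection).** *Let $N=M+E\in\mathbb R^{n\times n}$. Let $\mathcal S,\mathcal T$ be sets of symmetric matrices with spectra in $[0,1]$ such that*
$$\|S^{1/2}E\|_F\le\epsilon,\qquad \|ET^{1/2}\|_F\le\epsilon\qquad\text{for all }S\in\mathcal S,\ T\in\mathcal T.\tag{1.1}$$
*Fix $\Lambda,\Lambda'\ge1$ and define*
$$\mathcal L=\{L: L^\top L\preceq\Lambda S\text{ for some }S\in\mathcal S\},\qquad \Phi(L)=\sup_{T\in\mathcal T}\|(I-L)NT^{1/2}\|_F.\tag{1.2}$$
*Let $\hat L\in\mathcal L$ minimize $\Phi$ over $\mathcal L$ to within $\epsilon$. Then for every $L\in\mathcal L$, and every $R$ with $RR^\top\preceq\Lambda'T$ for some $T\in\mathcal T$,*
$$\|\hat LN-M\|_F\le6\sqrt{\Lambda\Lambda'}\,\epsilon+\sqrt{\Lambda'}\,\|(I-L)M\|_F+2\sqrt\Lambda\,\|M(I-R)\|_F.$$

No rank or singular value enters the bound. The selection rule does not involve $R$ or $\Lambda'$, which is why our method adapts to $b$.

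### 1.2 Overview of proof techniques and notation

We pair the $x$'s and $y$'s of different training examples to form an $n\times n$ grid, and let $N$ be the initial predictor on this grid. A weight is *certified* if no candidate error appears larger under that weight than on held-out training pairs.

We show that certified weights satisfy (1.1), and that they include weights describing the true blocks. Ridge regression then supplies $L$ and $R$ for Theorem 1. The blocks themselves are never estimated.

**Notation.** We write $Q[u]=\int u\,dQ$ and $\|u\|_Q^2=Q[u^2]$. Inequalities between measures hold on every measurable set. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_\star$ hides a polynomial in the constant $\kappa$ defined below. Throughout, $c_0$ is a sufficiently large absolute constant.

## 2 Problem Formulation

Let $P$ and $P_{\rm test}$ be the training and test laws of $(x,y)$. Let $\mu,\nu$ be the marginals of $P$, and put $\Pi=\mu\otimes\nu$. The blocks are the products $\mu_i\otimes\nu_j$ of unknown distributions $\mu_1,\mu_2$ on $\mathcal X$ and $\nu_1,\nu_2$ on $\mathcal Y$.

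We normalize the uniform bound of SGZ to one, and let a single known $\kappa\ge1$ bound all problem constants.

**Assumption 1 (Bilinear labels).** In training and testing, $\mathbb E[z\mid x,y]=h^\star(x,y)=\langle f^\star(x),g^\star(y)\rangle$, with $|z|,|h^\star|\le1$. The embeddings are balanced: $\mu_1[f^\star f^{\star\top}]=\nu_1[g^\star g^{\star\top}]=\Sigma$, a trace-class operator with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$.

**Assumption 2 (Coverage).** We have $\mu_i\otimes\nu_j\le\kappa P$ for $(i,j)\ne(2,2)$, and $P_{\rm test}\le\kappa\sum_{i,j}\mu_i\otimes\nu_j$.

**Assumption 3 (Covariance shift with exponent $b$).** For some $b\in[0,1]$,
$$\mu_2[f^\star f^{\star\top}]\preceq\kappa\Sigma,\qquad\nu_2[g^\star g^{\star\top}]\preceq\kappa\Sigma^b,$$
where $\Sigma^0=I$. If $b<1$, we also require $\|f^\star\|,\|g^\star\|\le1$ everywhere.

The case $b=1$ is the assumption of SGZ. At $b=0$, the inequality for $g^\star$ follows from boundedness. We write
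$$\theta=\frac1{2-b}\in[\tfrac12,1].$$

**Function approximation.** Fix a rank $r$. Let $h_r^\star$ be the inner product of the projections of $f^\star,g^\star$ onto the top $r$ eigenvectors of $\Sigma$.

**Assumption 4 (Function classes).** The learner has finite classes $\mathcal F_r,\mathcal G_r$ of maps into the unit ball of $\mathbb R^r$, and $\mathcal C_r=\{\langle f,g\rangle:f\in\mathcal F_r,g\in\mathcal G_r\}$ contains $h_r^\star$. We set $\mathscr M_r=\log|\mathcal F_r||\mathcal G_r|$.

For $b=1$, all four assumptions are made by SGZ. The next one replaces their oracle.

**Assumption 5 (No stray mass).** We have $\mu\le\kappa(\mu_1+\mu_2)$ and $\nu\le\kappa(\nu_1+\nu_2)$.

Define
$$\mathcal R(h;Q)=\|h-h^\star\|_Q^2,\qquad \mathsf{apx}(r)=\mathcal R(h_r^\star;P),\qquad \mathsf{tail}_2(r)=\sum_{i>r}\sigma_i^2.$$
Assumption 2.5 of SGZ says that $\mathsf{apx}(r)\le\kappa\,\mathsf{tail}_2(r)$. We state our bounds directly in terms of $\mathsf{apx}(r)$.

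### 2.1 Specialization to a missing block

Suppose $P$ is a mixture of the three observed blocks or, more generally, $P\le\kappa\sum_{i,j}\mu_i\otimes\nu_j$. This is the sufficient condition of SGZ mentioned in the introduction. Assumption 2 gives $\mu_i\le\kappa\mu$ and $\nu_j\le\kappa\nu$. After enlarging $\kappa$ polynomially, Assumption 5 therefore holds, and so does
$$P\le\kappa\Pi.\tag{2.1}$$

Write $\Sigma_{>r}$ for $\Sigma$ with its top $r$ eigenvalues removed. Then $\mathsf{apx}(r)\lesssim_\star\operatorname{tr}(\Sigma_{>r}\,\nu[g^\star g^{\star\top}])$. This is $\lesssim_\star\mathsf{tail}_2(r)$ if $b=1$ and $\lesssim_\star\sigma_{r+1}$ if $b<1$. In both cases it tends to zero.

## 3 Algorithms and Main Results

### 3.1 A meta-theorem for hidden blocks

Let $\hat h=\langle\hat f,\hat g\rangle$, where $\hat f,\hat g$ map into the unit ball of $\mathbb R^r$. For $W\in\mathbb R^{r\times r}$, put $u_W=\hat f^\top W\hat g$.

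**Algorithm 1 (Repair).** The inputs are $\hat h$, a sample size $n$, a tolerance $\xi$, and $\kappa$.

1. **Grid.** Draw $3n$ pairs from $P$. Let $\hat P$ be the empirical law of the first $n$. Keep the coordinates $x_1,\dots,x_n$ of the next $n$ and $y_1,\dots,y_n$ of the last $n$. Let $\hat\Pi$ be uniform on the pairs $(x_i,y_j)$. For a function $u$, define the matrix $[u]_{ij}=u(x_i,y_j)/n$, so that $\|[u]\|_F=\|u\|_{\hat\Pi}$. Set $N=[\hat h]$.

2. **Certification.** Let $\mathcal S$ consist of the matrices $0\preceq S\preceq I$ that pass the chosen one of the following two tests. Define $\mathcal T$ likewise, with $[\,\cdot\,]T^{1/2}$ in place of $S^{1/2}[\,\cdot\,]$.

   *Class test.* For all $h\in\mathcal C_r$,
   $$\|S^{1/2}[\hat h-h]\|_F^2\le\|\hat h-h\|_{\hat P}^2+\xi.$$

   *Semidefinite test.* There is a function $w$ from the grid to $[0,1]$, with $\hat\Pi[w]\le\xi$, such that for all $W$,
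   $$\|S^{1/2}[u_W]\|_F^2\le\|u_W\|_{\hat P}^2+\hat\Pi[wu_W^2]+\tfrac{\xi^3}{r}\|W\|_F^2.$$

3. **Filtering.** With $\Lambda=96\kappa^4$ in (1.2), find $\hat L\in\mathcal L$ minimizing $\Phi$ to within $\sqrt\xi$.

4. **Distillation.** Return $\tilde h\in\arg\min_{h\in\mathcal C_r}\|[h]-\hat LN\|_F$.

The semidefinite test avoids enumerating $\mathcal C_r$. Its variable $w$ treats a $\xi$-fraction of the grid as observed, which accounts for pairs too rare to appear in $\hat P$. As in SGZ, the final step is a least-squares fit to synthetic labels.

**Theorem 2 (Main risk bound).** *Suppose Assumptions 1–5 hold. Fix any $\hat h$ as above, and put $\mathsf{err}=\mathcal R(\hat h;P)+\mathsf{apx}(r)+\xi$.*

*(a) With the class test and $\xi\ge c_0(\mathscr M_r+\log(2r/\delta))/n$, with probability at least $1-\delta$,*
$$\mathcal R(\tilde h;P_{\rm test})\lesssim_\star\mathsf{err}^{\theta}.$$

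*(b) Suppose also (2.1). With the semidefinite test and $\xi\ge c_0(\mathscr M_r+r^2\log 2r)/n$, with probability at least $9/10$,*
$$\mathcal R(\tilde h;P_{\rm test})\lesssim_\star\mathsf{err}^{\theta^2}.$$
*In this case Steps 1–3 take time polynomial in $n$ and $r$.*

Under the covariance assumption of SGZ, both exponents equal one.

### 3.2 Empirical risk minimization followed by repair

**Theorem 3 (Extrapolation from training data alone).** *Suppose Assumptions 1–5 hold, and let $\hat h$ be the least-squares ERM over $\mathcal C_r$ on $n$ training examples.*

*(a) Run Algorithm 1 with the class test and $\xi=c_0(\mathscr M_r+\log(4r/\delta))/n$. This uses $4n$ training examples in total. With probability at least $1-\delta$,*
$$\mathcal R(\tilde h;P_{\rm test})\lesssim_\star\left(\mathsf{apx}(r)+\frac{\mathscr M_r+\log(2r/\delta)}n\right)^{1/(2-b)}.$$

*(b) Suppose also (2.1). There is a procedure using $O(n\log(2/\delta))$ training examples, $O(\log(2/\delta))$ least-squares calls and polynomial additional time whose output $\tilde h\in\mathcal C_r$ satisfies, with probability at least $1-\delta$,*
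$$\mathcal R(\tilde h;P_{\rm test})\lesssim_\star\left(\mathsf{apx}(r)+\frac{\mathscr M_r+r^2\log 2r+\log(2/\delta)}n\right)^{1/(2-b)^2}.$$

Under the assumptions of SGZ with $\sigma_i\le Ci^{-1-\gamma}$, we have $b=1$ and $\mathsf{apx}(r)\le\kappa C^2r^{-1-2\gamma}$. This gives the last row of the table. No overparametrized class is used. For comparison, SGZ's analysis draws more than $n^9$ oracle samples for $n$ first-stage labels.

### 3.3 Optimality and the role of stray mass

By the Eckart–Young theorem, every rank-$r$ predictor has risk at least $\mathsf{tail}_2(r)$ on the admissible test law $\mu_1\otimes\nu_1$. So the approximation term is sharp in the setting of SGZ. The statistical term of Theorem 3(a) is sharp for every $b$, apart from the additive $\log r$.

**Theorem 4 (Lower bound).** *Let $b\in[0,1]$ and let $1\le d\le n$ be integers. There is a family of problems satisfying Assumptions 1–5 and (2.1), with $\kappa=4$, $\mathsf{apx}(r)=0$, $\mathscr M_r\le d$ and $r\le2n/d$, on which every learner using $n$ labeled examples has worst-case expected test risk at least*
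$$\tfrac1{50}(d/n)^{1/(2-b)}.$$
*This holds even if all blocks and covariate laws are known. For $b\in\{0,1\}$, one can take $r=1$.*

The next result describes what happens without Assumption 5.

**Theorem 5 (Stray mass).**

*(a) There are two problems with identical labeled training laws, test covariate laws and function classes such that every learner, on one of them, has test risk at least $1/9$ with probability at least $1/2$. For every $r$, both satisfy Assumptions 1–4 with $b=1$, $\kappa=6$, $\sigma_i=2^{-i}/3$, $\mathscr M_r\le\log4$ and $\mathsf{apx}(r)\le3\,\mathsf{tail}_2(r)$.*

*(b) Suppose Assumptions 1–4 hold with $b=0$, and the learner knows some $\tau$ with*
$$\mathsf{apx}(r)+c_0(\mathscr M_r+\log(2r/\delta))/n\le\tau\le1.$$
*Then $n$ labeled training examples and $n$ unlabeled draws from $\mu_1\otimes\nu_1$ suffice to produce a rank-$r$ predictor with test risk $\lesssim_\star\sqrt\tau$, with probability at least $1-\delta$.*

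The problems in (a) meet every assumption of SGZ except oracle access. Some additional condition is therefore needed to remove the oracle.

### 3.4 An illustrative example

Example 3 of SGZ shows that ERM can fail. After merging identical rows and columns, it reads
$$M=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad N=M+e_2e_2^\top.$$
Consider Algorithm 1 at the population level, with $\xi=0$. The candidate error $e_2e_2^\top$ vanishes on the training support, so every certified weight annihilates $e_2$. Hence $Le_2=0$ for all $L\in\mathcal L$. Minimizing $\Phi$ forces $Le_1=(1,1)^\top$, and therefore $\hat LN=M$.

## 4 Proof of the Meta-Theorem

### 4.1 Proof of Theorem 1

We start from the identity
$$\hat LN-M=\hat LE+(I-\hat L)ER-(I-\hat L)NR-(I-\hat L)M(I-R).$$
Every $L'\in\mathcal L$ satisfies $\|I-L'\|_{\rm op}\le2\sqrt\Lambda$. Together with (1.1), this bounds the first, second and fourth terms by
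$$\sqrt\Lambda\,\epsilon,\qquad 2\sqrt{\Lambda\Lambda'}\,\epsilon,\qquad 2\sqrt\Lambda\,\|M(I-R)\|_F.$$
The third term has norm at most $\sqrt{\Lambda'}\,\Phi(\hat L)$, and
$$\Phi(\hat L)\le\Phi(L)+\epsilon\le\|(I-L)M\|_F+2\sqrt\Lambda\,\epsilon+\epsilon.$$
Adding the four bounds proves the theorem. ∎

### 4.2 Reformulation through hidden weights

Define
$$K=4\kappa^4,\qquad\alpha(x)=\frac1{2\kappa^2}\frac{d\mu_1}{d\mu}(x),\qquad\beta(y)=\frac1{2\kappa^2}\frac{d\nu_1}{d\nu}(y).$$

**Lemma 4.1.** *We have $\alpha,\beta\in[0,1]$ and*
$$\alpha\Pi\le P,\quad\beta\Pi\le P,\quad P_{\rm test}\le4\kappa^3\Pi,\quad\|h^\star-h_r^\star\|_\Pi^2\le K\,\mathsf{apx}(r).\tag{4.1}$$
*Moreover, $h_r^\star=\langle f,g\rangle$ for maps $f,g$ into the unit ball of $\mathbb R^r$ such that, with $F_0=\mu[\alpha ff^\top]$ and $G_0=\nu[\beta gg^\top]$,*
$$\mu[ff^\top]\preceq KF_0,\qquad\nu[gg^\top]\preceq KG_0^b,\qquad F_0=G_0\ \text{ if }b<1.\tag{4.2}$$

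*Proof.* Taking marginals in Assumption 2 gives $\mu_i\le\kappa\mu$ and $\nu_j\le\kappa\nu$. This bounds $\alpha$, $\beta$ and $P_{\rm test}$. Assumptions 5 and 2 give
$$\mu_1\otimes\nu\le\kappa\,\mu_1\otimes(\nu_1+\nu_2)\le2\kappa^2P.$$
Thus $\alpha\Pi\le P$, and symmetrically $\beta\Pi\le P$.

Assumptions 3 and 5 give $\mu[f^\star f^{\star\top}]\preceq2\kappa^2\Sigma$ and $\nu[g^\star g^{\star\top}]\preceq2\kappa^2\Sigma^b$. Here we used $\Sigma\preceq I$ when $b<1$. Hence (4.2) holds for $(f^\star,g^\star)$, with $F_0=G_0=\Sigma/(2\kappa^2)$.

For fixed $y$, the function $h^\star-h_r^\star$ is a linear functional of $f^\star$. Therefore
$$\|h^\star-h_r^\star\|_\Pi^2\le K\,\Pi[\alpha(h^\star-h_r^\star)^2]\le K\,\mathsf{apx}(r).$$

If $b<1$, let $f,g$ be the projections of $f^\star,g^\star$ that define $h_r^\star$. The projection commutes with $\Sigma$, so (4.2) is preserved.

If $b=1$, start with the bounded factorization from Assumption 4. Project $f$ onto the span of the values of $g$, and then project $g$ onto the span of the values of the new $f$. Inner products are unchanged, norms do not increase, and the two spans now coincide. Each linear functional of $f$ is thus a combination of sections $h_r^\star(\cdot,y)$, and hence a linear functional of $f^\star$. The same holds for $g$ and $g^\star$. Both inequalities in (4.2) follow. ∎

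Since all risks are at most $4$, we may assume $\mathsf{err}\le1/2$. Set
$$M=[h_r^\star],\qquad E=N-M,\qquad\eta=\|\hat h-h_r^\star\|_P^2+\xi\le2\,\mathsf{err}\le1.$$
Let $D_\alpha=\operatorname{diag}(\alpha(x_i))$ and $D_\beta=\operatorname{diag}(\beta(y_j))$.

### 4.3 Concentration

**Lemma 4.2.** *Let $(Q,\hat Q)$ be $(P,\hat P)$ or $(\Pi,\hat\Pi)$, and let $Z(x,y)$ be a positive semidefinite $d\times d$ matrix function.*

*(a) If $Z\preceq\rho\,Q[Z]$, then $\frac12Q[Z]\preceq\hat Q[Z]\preceq2Q[Z]$ with probability at least $1-2de^{-n/(8\rho)}$.*

*(b) If $Z\preceq4I$ and $0<\xi\le1$, then with probability at least $1-2de^{-n\xi/40}$,*
$$\hat Q[Z]\preceq2Q[Z]+\xi I,\qquad Q[Z]\preceq2\hat Q[Z]+\xi I.\tag{4.3}$$

*Proof.* For (a), restrict to the range of $Q[Z]$ and change coordinates so that $Q[Z]=I$. For an i.i.d. sample, Lemmas 3.4 and 5.8 of Tropp (2012) give
$$\mathbb E\operatorname{tr}\exp\big(tn\hat Q[Z]/\rho\big)\le d\exp\big(n(e^t-1)/\rho\big)\qquad(t\in\mathbb R).$$
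The grid average is the mean of the averages over its $n$ cyclic diagonals, and each diagonal is an i.i.d. sample from $\Pi$. Since $\operatorname{tr}\exp$ is convex, the same bound holds for $\hat\Pi$. This is the averaging argument of Hoeffding (1963). Markov's inequality with $t=\pm\log2$ proves (a).

For (b), apply (a) to $Z+\xi I$ with $\rho=5/\xi$. ∎

Let $\mathcal E$ be the event that (4.3) holds, for both choices of $Q$ and all $h\in\mathcal C_r$, for each of
$$ff^\top,\quad\alpha ff^\top,\quad gg^\top,\quad\beta gg^\top,\quad(\hat h-h)^2,\quad\alpha(\hat h-h)^2,\quad\beta(\hat h-h)^2,\quad(h-h_r^\star)^2.$$
By a union bound, $\mathcal E$ fails with probability at most $\delta$ in Theorem 2(a), and at most $1/30$ in Theorem 2(b).

### 4.4 From certified weights to risk

**Proposition 4.3.** *Suppose that $\mathcal E$ holds, that $D_\alpha/6\in\mathcal S$ and $D_\beta/6\in\mathcal T$, and that (1.1) holds with some $\epsilon\ge\sqrt\xi$. Then*
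$$\|\tilde h-h_r^\star\|_\Pi^2\lesssim K^2\epsilon^{2\theta}.$$

*Proof.* We may assume $\epsilon\le1$. Put $\lambda=\epsilon^{2\theta}\in[\xi,1]$. Let $A$ and $B$ have rows $f(x_i)^\top/\sqrt n$ and $g(y_j)^\top/\sqrt n$. Then $M=AB^\top$ and $\|A\|_F,\|B\|_F\le1$. Define
$$F=A^\top D_\alpha A+\xi I,\qquad L=AF^{-1}A^\top D_\alpha,$$
$$G=B^\top D_\beta B+\lambda I,\qquad R=D_\beta BG^{-1}B^\top.$$

On $\mathcal E$ we have $F_0+\xi I\preceq2F$ and $G_0+\lambda I\preceq2G$. Combining (4.2), (4.3) and the scalar inequality $t^b\le\lambda^{b-1}(t+\lambda)$ gives
$$A^\top A\preceq4KF,\qquad B^\top B\preceq5K\lambda^{b-1}G,\qquad A^\top A\preceq4KG\ \text{ if }b<1.\tag{4.4}$$

*Feasibility.* Since $D_\alpha^{1/2}AF^{-1}A^\top D_\alpha^{1/2}\preceq I$,
$$L^\top L\preceq4K\,D_\alpha AF^{-1}A^\top D_\alpha\preceq4KD_\alpha.$$
As $\Lambda=24K$, this shows $L\in\mathcal L$. In the same way, $RR^\top\preceq\Lambda'D_\beta/6$ for $\Lambda'=30K\lambda^{b-1}$.

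*Residuals.* Direct computation gives
$$(I-L)M=\xi AF^{-1}B^\top,\qquad M(I-R)=\lambda AG^{-1}B^\top.$$
By (4.4), $\|AF^{-1}\|_{\rm op}^2\le4K/\xi$, so $\|(I-L)M\|_F^2\le4K\xi$. If $b=1$, then $\|BG^{-1}\|_{\rm op}^2\le5K/\lambda$. If $b<1$, then $\|AG^{-1}\|_{\rm op}^2\le4K/\lambda$. In either case $\|M(I-R)\|_F^2\le5K\lambda$.

*Conclusion.* Theorem 1 now yields
$$\|\hat LN-M\|_F^2\lesssim K^2(\lambda^{b-1}\epsilon^2+\lambda)=2K^2\lambda.$$
Since $h_r^\star\in\mathcal C_r$, Step 4 ensures $\|[\tilde h]-M\|_F\le2\|\hat LN-M\|_F$. Applying (4.3) to $(\tilde h-h_r^\star)^2$ completes the proof. ∎

### 4.5 Concluding the proof of Theorem 2

Consider the class test on the event $\mathcal E$. Taking $h=h_r^\star$ in the test gives (1.1) with $\epsilon^2=2\eta$. For any $u=\hat h-h$ with $h\in\mathcal C_r$,
$$\|D_\alpha^{1/2}[u]\|_F^2=\hat\Pi[\alpha u^2]\le2\Pi[\alpha u^2]+\xi\le2P[u^2]+\xi\le4\hat P[u^2]+3\xi.$$
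Thus $D_\alpha/6\in\mathcal S$, and likewise $D_\beta/6\in\mathcal T$. Proposition 4.3 gives $\|\tilde h-h_r^\star\|_\Pi^2\lesssim_\star\eta^\theta$. By (4.1),
$$\mathcal R(\tilde h;P_{\rm test})\le8\kappa^3\big(\|\tilde h-h_r^\star\|_\Pi^2+K\,\mathsf{apx}(r)\big),\tag{4.5}$$
which proves (a).

For (b) we use the following result, proved in Appendix C.

**Proposition 4.4.** *In the setting of Theorem 2(b), with probability at least $14/15$, we have $D_\alpha/6\in\mathcal S$, $D_\beta/6\in\mathcal T$, and (1.1) with $\xi\le\epsilon^2\lesssim_\star\eta^\theta$. Step 3 can be carried out in polynomial time.*

Together with Proposition 4.3, it gives
$$\|\tilde h-h_r^\star\|_\Pi^2\lesssim_\star\mathsf{err}^{\theta^2}\quad\text{with probability at least }9/10.\tag{4.6}$$
Part (b) follows from (4.5). ∎

## 5 Conclusion

When there is no stray mass, hiding the blocks does not change the minimax exponent of bilinear combinatorial extrapolation. With stray mass, it can make extrapolation impossible.

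We have not optimized the dependence on $\kappa$. We also do not know whether the efficient variant can avoid the term $r^2\log r$, or reach the exponent $\theta$ when $b<1$.

## References

- A. Agarwal, M. Dahleh, D. Shah, D. Shen (2021). Causal matrix completion. arXiv:2109.15154.
- T. Cai, T. T. Cai, A. Zhang (2016). Structured matrix completion with applications to genomic data integration. *JASA*.
- Y. Cheng, R. Ge (2018). Non-convex matrix completion against a semi-random adversary. *COLT*.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
- M. Grötschel, L. Lovász, A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- D. Hsu, S. Sabato (2016). Loss minimization and parameter estimation with heavy tails. *JMLR*.
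- W. Jung et al. (2026). Bilinear flow policy: Distributional extrapolation for goal-conditioned visuomotor imitation. arXiv:2610.05765.
- J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian (2022). Semi-random sparse recovery in nearly-linear time. arXiv:2203.04002.
- A. Netanyahu, A. Gupta, M. Simchowitz, K. Zhang, P. Agrawal (2023). Learning to extrapolate: A transductive approach. *ICLR*.
- A. Ousherovitch, Y. Wang (2026). Learning to extrapolate to new tasks: A relational approach to task extrapolation. arXiv:2605.30132.
- D. Shah, D. Song, Z. Xu, Y. Yang (2020). Sample efficient reinforcement learning via low-rank matrix estimation. *NeurIPS*.
- M. Simchowitz, A. Gupta, K. Zhang (2023). Tackling combinatorial distribution shift: A matrix completion perspective. arXiv:2307.06457.
- M. Šola, X. Shen, P. Bühlmann (2026). Distributional extrapolation for interactions. arXiv:2608.19849.
- J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
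- Y. Yan, M. J. Wainwright (2024). Entrywise inference for missing panel data: A simple and instance-optimal approach. arXiv:2401.13665.

## A Organization of the Appendix

Appendix B discusses earlier work. Appendix C analyzes the semidefinite test, and Appendix D derives Theorem 3. Appendices E and F prove Theorems 4 and 5.

## B Detailed Related Work

**Matrix completion.** Cai et al. (2016), Shah et al. (2020) and Yan and Wainwright (2024) recover a missing block from known rows and columns. Agarwal et al. (2021) locate such rows and columns by searching the observation mask for bicliques. Writing an incomplete row as a combination of complete rows is standard in this literature. In our setting there is no mask to search.

Cheng and Ge (2018) and Kelner et al. (2022) reweight observations to exploit a hidden well-behaved subset. Our certification step shares their idea of finding weights that act like the planted ones. Their planted subsets are random or satisfy restricted isometry, whereas ours may omit an entire block.

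**Learning under distribution shift.** SGZ is the closest work and the source of our model. Netanyahu et al. (2023) need no oracle, but they assume an exact rank matching the fitted dimension, and their bound grows with the inverse of the smallest singular value. Ousherovitch and Wang (2026) and Jung et al. (2026) carry that bound to new applications while retaining low-rank and conditioning assumptions. Šola et al. (2026) prove identification from axis-aligned data in a different model, in which noise enters before a nonlinearity.

## C Proof of Proposition 4.4

### C.1 The hidden weights are certified

We need a version, for general measures, of the coherence-reducing reweighting of Cohen et al. (2015).

**Lemma C.1.** *Let $\phi$ be a bounded map into $\mathbb R^d$, and let $\rho>0$. There is a function $v$ with values in $[0,1]$ such that $P[1-v]\le d/\rho$ and $v\phi\phi^\top\preceq\rho\,P[v\phi\phi^\top]$ everywhere.*

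*Proof.* Set $v=0$ on the $P$-null set where $\phi$ lies outside the range of $P[\phi\phi^\top]$. Elsewhere, work in that range and define
$$v_0=1,\qquad V_k=P[v_k\phi\phi^\top],\qquad v_{k+1}=\min\{1,\rho/(\phi^\top V_k^{-1}\phi)\}.$$
By induction, $v_k>0$, $V_k\succ0$, and both sequences are nonincreasing. Hence
$$\rho\,P(v_{k+1}<1)\le P[v_{k+1}\phi^\top V_k^{-1}\phi]=\operatorname{tr}(V_k^{-1}V_{k+1})\le d.$$
The sets $\{v_k<1\}$ increase, so $v=\lim_kv_k$ satisfies $P(v<1)\le d/\rho$. The inequality $v_{k+1}\phi\phi^\top\preceq\rho V_k$ passes to the limit by dominated convergence. ∎

Apply the lemma with $\phi=\hat f\otimes\hat g$, $d=r^2$ and $\rho=r^2/\xi$. Put $V=P[v\phi\phi^\top]$. Since $\alpha\Pi\le P$, the matrix $Z=\alpha v\phi\phi^\top+V$ satisfies $V\preceq\Pi[Z]\preceq2V$ and $Z\preceq(\rho+1)\Pi[Z]$.

Now apply Lemma 4.2(a) to $Z$ under $\Pi$ and to $v\phi\phi^\top$ under $P$. Apply Lemma 4.2(b) to $\alpha(1-v)$ under $\Pi$. We obtain
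$$\hat\Pi[\alpha v\phi\phi^\top]\preceq3V\preceq6\hat P[\phi\phi^\top],\qquad\hat\Pi[\alpha(1-v)]\le3\xi.$$
Because $n\xi\ge c_0r^2\log2r$, these bounds and their analogues for $\beta$ hold with probability at least $29/30$.

Every $u_W$ is a linear functional of $\phi$. With $w=\alpha(1-v)/6$, it follows that
$$\tfrac16\hat\Pi[\alpha u_W^2]\le\hat P[u_W^2]+\hat\Pi[wu_W^2],\qquad\hat\Pi[w]\le\xi.$$
So $D_\alpha/6\in\mathcal S$, and symmetrically $D_\beta/6\in\mathcal T$.

### C.2 Certified weights control the true error

The test involves only the functions $u_W$, so we first approximate $h_r^\star$ by one of them.

**Lemma C.2.** *There is a matrix $W^\circ$, independent of the samples in Algorithm 1, such that $\|W^\circ\|_F\le1/\xi$ and $\|u_{W^\circ}-h_r^\star\|_\Pi^2\lesssim K\eta^\theta$.*

*Proof.* Let $\mathsf P_x$ be the orthogonal projection in $L^2(\mu)$ onto the span of the functions $\langle e,\hat f\rangle$, where $e$ ranges over eigenvectors of $\mu[\hat f\hat f^\top]$ with eigenvalue at least $\xi$. Define $\mathsf P_y$ from $\hat g$ in the same way.

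Then $\mathsf P_x\mathsf P_yh_r^\star=u_{W^\circ}$ for some $W^\circ$ supported on these eigenvectors, and $\xi^2\|W^\circ\|_F^2\le\|u_{W^\circ}\|_\Pi^2\le1$. Put $f^\perp=(I-\mathsf P_x)f$ and $g^\perp=(I-\mathsf P_y)g$, coordinatewise. By orthogonality,
$$\|u_{W^\circ}-h_r^\star\|_\Pi^2\le\|\langle f^\perp,g\rangle\|_\Pi^2+\|\langle f,g^\perp\rangle\|_\Pi^2.\tag{C.1}$$

For each $y$, we have $\|(I-\mathsf P_x)\hat h(\cdot,y)\|_\mu^2\le\xi$. Therefore
$$\mu[f^{\perp\top}G_0f^\perp]=\Pi[\beta\langle f^\perp,g\rangle^2]\le2\Pi[\beta(h_r^\star-\hat h)^2]+2\xi\le2\eta.$$
Symmetrically, $\nu[g^{\perp\top}F_0g^\perp]\le2\eta$. By (4.2), the second term of (C.1) is at most $2K\eta$, and so is the first when $b=1$.

If $b<1$, put $\lambda=\eta^\theta$. Split $g=g_++g_-$ along the eigenspaces of $G_0$ with eigenvalues at least $\lambda$ and below $\lambda$. By (4.2), $\nu[g_+g_+^\top]\preceq K\lambda^{b-1}G_0$ and $\mu[ff^\top]\preceq KG_0$. Hence
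$$\|\langle f^\perp,g_+\rangle\|_\Pi^2\le2K\lambda^{b-1}\eta=2K\lambda,\qquad\|\langle f^\perp,g_-\rangle\|_\Pi^2\le\|\langle f,g_-\rangle\|_\Pi^2\le K\lambda.$$
This bounds the first term of (C.1) by $6K\eta^\theta$. ∎

Let $q=u_{W^\circ}-h_r^\star$ and $u=u_{I-W^\circ}=\hat h-h_r^\star-q$. Then
$$E=[u]+[q],\qquad u^2\le8+2q^2,\qquad\tfrac{\xi^3}r\|I-W^\circ\|_F^2\le4\xi.$$
For every $S\in\mathcal S$, the test at $W=I-W^\circ$ therefore gives
$$\|S^{1/2}E\|_F^2\le2\hat P[u^2]+6\hat\Pi[q^2]+24\xi.$$
The same quantity bounds $\|ET^{1/2}\|_F^2$ for every $T\in\mathcal T$.

By (2.1), $P[u^2]\le2\eta+2\kappa\Pi[q^2]$. So the right side has expectation $\lesssim_\star\eta^\theta$. Markov's inequality gives (1.1), with $\xi\le\epsilon^2\lesssim_\star\eta^\theta$, with probability at least $29/30$.

### C.3 Computation

The semidefinite test is a linear matrix inequality of order $r^2$ in $(S,w)$. By a Schur complement, $L^\top L\preceq\Lambda S$ is a linear matrix inequality in $(L,S)$. The feasible triples $(L,S,w)$ and pairs $(T,w)$ thus form convex sets of polynomial diameter, with efficient separation.

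Since $\|[u_W]\|_F\le\|W\|_F$, every weight between $0$ and $(\xi^3/r)I$ passes the test, with any $0\le w\le\xi$. As $\xi\ge1/n$, both sets contain explicit balls of radius $1/\mathrm{poly}(n,r)$.

The function $\Phi$ is convex and $1$-Lipschitz, and $\Phi(L)^2$ is the maximum of a linear function of $T$. The ellipsoid method (Grötschel et al., 1988, Chapter 4) therefore evaluates $\Phi$ to any prescribed precision and minimizes it to within $\sqrt\xi$ in polynomial time. ∎

## D Proof of Theorem 3

The standard least-squares bound for finite classes (SGZ, Lemma E.1) states that, with probability at least $1-\delta/3$,
$$\mathcal R(\hat h;P)\lesssim\mathsf{apx}(r)+\frac{\mathscr M_r+\log(6/\delta)}n.\tag{D.1}$$
Conditioning on $\hat h$ and applying Theorem 2(a) with failure probability $\delta/2$ proves (a).

For (b), we use the median selection rule described by Hsu and Sabato (2016). Take $\xi=c_0(\mathscr M_r+r^2\log2r+\log(2/\delta))/n$, and run Algorithm 1 on $\lceil c_0\log(2/\delta)\rceil$ independent batches with the same $\hat h$.

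By (4.6) and Hoeffding's inequality, with probability at least $1-\delta/3$, more than half of the outputs lie within $\Delta$ of $h_r^\star$ in $L^2(\Pi)$, where $\Delta^2\lesssim_\star\mathsf{err}^{\theta^2}$. Draw one further grid. With probability at least $1-\delta/3$, it satisfies (4.3) for all $(h-h_r^\star)^2$ with $h\in\mathcal C_r$. In its norm, that majority lies within $\Delta'=(2\Delta^2+\xi)^{1/2}$ of $h_r^\star$.

Among balls in this norm that are centered at an output and contain a majority of the outputs, choose a smallest one and return its center. Its radius is at most $2\Delta'$. Since two majorities intersect, the center is within $3\Delta'$ of $h_r^\star$. Now apply (4.3), (4.5) and (D.1). ∎

## E Proof of Theorem 4

We use Assouad's method. Put $\zeta=(d/n)^\theta$ and choose
$$(r,t,s)=\begin{cases}(\lceil\zeta^{-b}\rceil,\ r\zeta/4,\ 1)&b<1,\\ (1,\ \sqrt\zeta/4,\ \sqrt\zeta/4)&b=1.\end{cases}$$
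In both cases,
$$r\le2n/d,\quad t\le\tfrac12,\quad t^2/r\le d/(8n),\quad s/r\le4(t/r)^b,\quad ts/r\ge\zeta/16.$$

Let $\mu_1,\nu_1,\nu_2$ be uniform on disjoint copies of $[r]$, and let $\mu_2$ be uniform on $[r]\times[d]$. Let $P$ be the uniform mixture of the three observed blocks, and set $P_{\rm test}=\mu_2\otimes\nu_2$. For $\omega\in\{\pm1\}^d$, define:

- $f^\star(i)=\sqrt t\,e_i$ under $\mu_1$, and $f^\star(i,j)=\omega_j\sqrt t\,e_i$ under $\mu_2$;
- $g^\star(i)=\sqrt t\,e_i$ under $\nu_1$, and $g^\star(i)=\sqrt s\,e_i$ under $\nu_2$.

Labels lie in $\{\pm1\}$ and have mean $h^\star$. The classes consist of these embeddings, so $\mathscr M_r=d\log2$. We have $\Sigma=\mu_2[f^\star f^{\star\top}]=(t/r)I$ and $\nu_2[g^\star g^{\star\top}]=(s/r)I$. All the stated assumptions hold with $\kappa=4$.

Flipping $\omega_j$ changes the label mean between $t$ and $-t$ on a set of $P$-mass $1/(3rd)$. The divergence between these two label laws is $t\log\frac{1+t}{1-t}\le3t^2$. The divergence between the two sample laws is thus at most $nt^2/(rd)\le1/8$. By Pinsker's inequality, under a uniform prior on $\omega$, every estimate of $\omega_j$ errs with probability at least $3/8$.

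The test cells $((i,j),i)$, for $i\in[r]$, have total mass $1/(rd)$ and common value $\omega_j\sqrt{ts}$. Estimate $\omega_j$ by the sign of the average prediction on these cells. A wrong sign contributes at least $ts/(rd)$ to the risk. Summing over $j$, the expected risk is at least $3ts/(8r)\ge\zeta/50$. ∎

## F Proof of Theorem 5

### F.1 Without an oracle

Let $\mathcal X=\mathcal Y=\{*\}\cup(\{\pm1\}\times\{1,2,\dots\})$. For $t=\pm1$, let $\pi_t$ give mass $2^{-i}$ to $(t,i)$. Let $P$ be the uniform mixture of the six laws
$$\pi_t\otimes\pi_t,\qquad\pi_t\otimes\delta_*,\qquad\delta_*\otimes\pi_t\qquad(t=\pm1),$$
and let $P_{\rm test}=\delta_{(*,*)}$. Labels are noiseless.

Problem $s\in\{\pm1\}$ has $\mu_1=\nu_1=\pi_s$ and $\mu_2=\nu_2=\delta_*$. Before normalization, its embeddings in $\ell^2$ are as follows.

| Point | $f^\star$ | $g^\star$ |
|---|---|---|
| $*$ | $se_1$ | $e_1$ |
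| $(s,i)$ | $e_i$ | $e_i$ |
| $(-s,1)$ | $e_1+\sqrt2e_2$ | $-e_1+\sqrt2e_2$ |
| $(-s,i)$, $i\ge2$ | $e_{i+1}$ | $e_{i+1}$ |

The training labels do not depend on $s$, since
$$h^\star((t,i),(t,j))=\mathbf 1_{i=j},\qquad h^\star((t,i),*)=\mathbf 1_{i=1},\qquad h^\star(*,(t,j))=t\,\mathbf 1_{j=1}.$$
However, $h^\star(*,*)=s$.

Coverage holds with $\kappa=6$. We have $\Sigma=\operatorname{diag}(2^{-i})$ and $e_1e_1^\top\preceq2\Sigma$, so Assumption 3 holds with $b=1$.

On the training support, the residual $h^\star-h_r^\star$ vanishes outside two families of diagonal cells. It equals $1$ at $((s,i),(s,i))$ for $i>r$, and has absolute value at most $2$ at $((-s,i),(-s,i))$ for $i\ge r$. Hence
$$\mathsf{apx}(r)\le\frac16\Big(\sum_{i>r}4^{-i}+4\sum_{i\ge r}4^{-i}\Big)=\frac{17}6\,\mathsf{tail}_2(r).$$

Divide all embeddings by $\sqrt3$, and let $\mathcal F_r,\mathcal G_r$ consist of the truncations from the two problems. The learner's prediction at $(*,*)$ has the same law in both problems, while the correct values are $\pm1/3$. In one of them, its squared error is at least $1/9$ with probability at least $1/2$. ∎

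### F.2 With an oracle and one covariance assumption

Let $\hat h$ be the ERM. By (D.1), $\|\hat h-h_r^\star\|_P^2\lesssim\tau$. Form the grid from the oracle draws $x_i\sim\mu_1$ and $y_j\sim\nu_1$. Let $f,g$ be the rank-$r$ projections of $f^\star,g^\star$, and define $A,B,M,N,E$ on this grid as in Section 4.

Put $\hat a(x)=(\hat h(x,y_j)/\sqrt n)_j$ and $\hat c(y)=(\hat h(x_i,y)/\sqrt n)_i$. Their counterparts for $h_r^\star$ are $a=Bf$ and $c=Ag$. The predictor is
$$\tilde h(x,y)=\langle\hat a(x),\rho(y)\rangle,$$
where $\rho(y)$ minimizes $J_y(\rho)=\|N\rho-\hat c(y)\|^2+\tau\|\rho\|^2$. It has rank at most $r$, because $\hat a$ is linear in $\hat f$.

Let $\bar\mu=(\mu_1+\mu_2)/2$, $\bar\nu=(\nu_1+\nu_2)/2$, $\lambda=\sqrt\tau$ and $G=B^\top B+\lambda I$. Apply Lemma 4.2(b) with $\mu_1\otimes\nu_1$ in place of $\Pi$ and $\xi=\tau$. Together with Assumptions 2 and 3, it shows that with overall probability at least $1-\delta$,
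$$\|E\|_F^2+\bar\mu[\|\hat a-a\|^2]+\bar\nu[\|\hat c-c\|^2]\lesssim_\star\tau,$$
$$\bar\mu[ff^\top]\preceq\kappa(2A^\top A+\tau I),\qquad A^\top A\preceq4G.$$

Fix $y$, and write $\rho=\rho(y)$ and $\Delta=B^\top\rho-g(y)$. Then $\|\Delta\|\le\|\rho\|+1$, and
$$\tilde h-h_r^\star=\langle\hat a-a,\rho\rangle+\langle f,\Delta\rangle,\qquad A\Delta=(N\rho-\hat c)-E\rho+(\hat c-c).$$
Consequently,
$$\|(\tilde h-h_r^\star)(\cdot,y)\|_{\bar\mu}^2\lesssim_\star J_y(\rho)+\|\hat c(y)-c(y)\|^2+\tau.$$

Compare $\rho$ with $\rho'=BG^{-1}g(y)$. This vector satisfies
$$\|\rho'\|^2\le1/\lambda,\qquad\|M\rho'-c(y)\|^2=\lambda^2\|AG^{-1}g(y)\|^2\le4\lambda.$$
Thus $J_y(\rho)\le J_y(\rho')\lesssim_\star\tau/\lambda+\lambda+\|\hat c(y)-c(y)\|^2$. Integrating over $\bar\nu$ gives $\|\tilde h-h_r^\star\|_{\bar\mu\otimes\bar\nu}^2\lesssim_\star\sqrt\tau$.

Finally, the covariance bound for $f^\star$ and training coverage give
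$$\|h^\star-h_r^\star\|_{\bar\mu\otimes\bar\nu}^2\le\kappa\|h^\star-h_r^\star\|_{\mu_1\otimes\bar\nu}^2\le\kappa^2\,\mathsf{apx}(r)\le\kappa^2\sqrt\tau.$$
Since $P_{\rm test}\le4\kappa\,\bar\mu\otimes\bar\nu$, the claim follows. ∎
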